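\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{Globally Injective Sigmoid Networks: One Hidden Layer Approximates Every Orientation-Preserving Diffeomorphism on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

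\begin{document}
\maketitle

\begin{abstract}
The Neural Jacobian Conjecture of Chen and Jiang concerns one-hidden-layer sigmoid networks \(\R^n\to\R^n\) whose Jacobian determinant is positive on the whole space. This article asks which maps such networks can approximate when they are also required to be globally injective. We prove that, for all \(n,m\ge1\), every orientation-preserving \(C^m\) embedding of a closed \(n\)-ball in \(\R^n\) is a \(C^m\) limit of one-hidden-layer sigmoid networks that are injective and have positive Jacobian determinant on all of \(\R^n\). No skip connection or extra dimension is used, and the width is unrestricted. Consequently, a \(C^1\) self-map of \(\R^n\) with positive Jacobian determinant is a locally uniform limit of such networks if and only if it is injective. For \(n\ge2\), networks certified by the usual sign condition on minors do not have this approximation property. The proof constructs networks whose Cauchy--Binet expansion has negative terms that never dominate at infinity. It establishes injectivity directly and does not assume the conjecture.
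\end{abstract}

\section{Universal Approximation inside the Class of the Neural Jacobian Conjecture}

Chen and Jiang \cite{CJ} studied the networks \(F(x)=A\sigma(Bx+c)\) that satisfy \(\det DF>0\) on all of \(\R^n\). Their \emph{Neural Jacobian Conjecture} (NJC) states that these maps are injective, and they proved it for widths \(n\) and \(n+1\). We ask how large the class is: which maps can be approximated by networks that satisfy both the hypothesis and the conclusion of the NJC?

There is reason to expect few. The determinant of a network tends to zero along generic rays \cite[Remark A.1]{CJ}, so there is no uniform margin in which to absorb an error. Moreover, the derivative of a hidden unit is constant along hyperplanes. A unit inserted to fit a target near the origin therefore still acts far away, where most other units have saturated.

Nevertheless, every orientation-preserving diffeomorphism can be approximated on compact sets, in every dimension (Theorem~\ref{thm:main}). The proof has the following components.

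\begin{itemize}[leftmargin=2em]
\item \textbf{Cancellation.} Slowly saturating units contribute a positive definite matrix to \(DF\). Many small, quickly saturating units cancel this matrix on a ball.
\item \textbf{Protection at infinity.} Each positive-dimensional intersection of hyperplanes of fast units is assigned a slow unit, its guard. The guard forces the dominant terms of \(\det DF\) to be positive along that intersection.
\item \textbf{Counting preimages.} The image is close to a zonotope. Near its boundary the number of preimages is monotone in a suitable outward direction, and hence is at most one.
\item \textbf{Insertion of the target.} A small multiple of the target is added on the ball where everything cancels, and the output is rescaled.
\end{itemize}

\paragraph{Relation to earlier work.}
The classical approximation theorems \cite{Cyb,HSW} control a one-hidden-layer network and its derivatives on a compact set. They give no information about the sign of the determinant or about injectivity outside it. Globally invertible approximants of general diffeomorphisms are known for coupling networks \cite{Tes,Ish}, deep narrow networks \cite{Hwa} and neural flows \cite{Ish,CT}. These results use compositions of many layers or continuous time. The universality theorem for injective ReLU networks in \cite{Put} requires output dimension at least \(2n+1\). We know of no earlier result for one hidden layer with equal input and output dimensions.

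The standard injectivity criterion for maps of this shape is a sign condition on maximal minors; see \cite{Mul} and the references there. Proposition~\ref{prop:obstruction} shows that it cannot give our theorem. We borrow three classical devices: the selection of terms of minimal weight in an exponential sum, familiar from tropical geometry; the spanning criterion for ridge polynomials \cite{LP}; and the disc theorem \cite{Hir}.

\section{The Approximation Problem}

\subsection{Function class and notation}

Let \(\sigma(t)=(1+e^{-t})^{-1}\). The first two classes below are those of \cite{CJ}.

\begin{definition}[Network classes]
The class \(\mathcal N_{n,N}\) consists of the maps
\[
F(x)=A\sigma(Bx+c)+c',\qquad A\in\R^{n\times N},\ B\in\R^{N\times n},\ c\in\R^N,\ c'\in\R^n,
\]
with \(\sigma\) applied to each coordinate. Its members with \(\det DF>0\) on \(\R^n\) form \(\mathcal N^+_{n,N}\). We put
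\[
\mathcal I_n=\bigcup_{N\ge1}\{F\in\mathcal N^+_{n,N}: F\text{ is injective on }\R^n\}.
\]
\end{definition}

The standard basis is \(e_1,\dots,e_n\), and \(\pr_V\) is the orthogonal projection onto \(V\). Inside \(\det[\,\cdot\,]\), a finite set of vectors stands for the matrix with these columns, and a subspace stands for a basis matrix. Repeated occurrences in one formula use the same ordering and the same basis. Inequalities between symmetric matrices refer to quadratic forms.

\subsection{The question and its answer}

\begin{question}
Which maps with positive Jacobian determinant are limits of members of \(\mathcal I_n\)?
\end{question}

\begin{theorem}\label{thm:main}
Let \(n,m\ge1\), and let \(\Omega\subset\R^n\) be a closed ball. Let \(f\) be an \(\R^n\)-valued \(C^m\) map defined near \(\Omega\) that is injective on \(\Omega\) and satisfies \(\det Df>0\) there. Then for every \(\varepsilon>0\) there is \(F\in\mathcal I_n\) with
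\[
\|F-f\|_{C^m(\Omega)}<\varepsilon.
\]
\end{theorem}

\begin{corollary}\label{cor:closure}
Let \(m\ge1\), and let \(f\in C^m(\R^n,\R^n)\) satisfy \(\det Df>0\) everywhere. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \(f\) is injective;
\item \(f\) is a limit of members of \(\mathcal I_n\) in \(C^m\) on compact sets;
\item \(f\) is a locally uniform limit of members of \(\mathcal I_n\).
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied to increasing balls, shows that (i) implies (ii), and (ii) implies (iii). If \(f(x)=f(y)\) with \(x\ne y\), then \(f\) has degree one over this value on disjoint small balls about \(x\) and \(y\). Every uniformly close continuous map takes the value in both balls, so (iii) fails.
\end{proof}

\subsection{A determinantal reformulation}

The Cauchy--Binet formula gives
\[
\det DF(x)=\sum_{|I|=n}\det A_I\,\det B_I\prod_{i\in I}\sigma'\bigl((Bx+c)_i\bigr),
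\]
where \(A_I\) and \(B_I\) consist of the columns and rows indexed by \(I\). Call a network \emph{sign-consistent} if all products \(\det A_I\det B_I\) are nonnegative and at least one is positive. Then \(\det(A\Delta B)>0\) for every positive diagonal matrix \(\Delta\). By the mean value theorem, \(F(x)-F(y)=A\Delta B(x-y)\) for such a \(\Delta\), so \(F\in\mathcal I_n\). These networks are too few for our purpose.

\begin{proposition}\label{prop:obstruction}
For \(n\ge2\), the orientation-preserving diffeomorphism
\[
f(x)=\bigl(x_1+x_2^2,\ x_2+(x_1+x_2^2)^2,\ x_3,\dots,x_n\bigr)
\]
is not a locally uniform limit of \(C^1\) maps \(F\) satisfying \(\det(DF(x)+DF(y))\ge0\) for all \(x,y\). In particular, it is not such a limit of sign-consistent networks.
\end{proposition}

\begin{proof}
Take \(x=-4e_1+2e_2\) and \(y=2e_1\). Then \(\det(Df(x)+Df(y))=-12\cdot2^{n-2}\). Hence \(z\mapsto f(x+z)+f(y+z)\) has degree \(-1\) over \(f(x)+f(y)\) on a small ball about \(0\). The same holds for \(z\mapsto F(x+z)+F(y+z)\) if \(F\) is uniformly close to \(f\). A map with nonnegative Jacobian determinant cannot have negative degree.
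\end{proof}

The task is therefore to admit negative terms in the expansion while keeping the sum positive at every point.

\section{Proof of the Approximation Theorem}

\subsection{The case \texorpdfstring{\(n=1\)}{n=1}}

The following lemma approximates a function of one variable with an error that respects its exponential tails. It is used in every dimension.

\begin{lemma}[Weighted approximation]\label{lem:profile}
Let \(u\in C^\infty(\R)\) satisfy \(u(t)=ae^{-|t|/\rho}\) for large \(|t|\), where \(a\in\R\) and \(\rho>0\). For all \(m\ge0\) and \(\varepsilon>0\) there is a finite linear combination \(\widetilde u\) of functions \(\sigma'(\lambda t+c)\), \(\lambda>0\), such that
\[
|\widetilde u^{(i)}(t)-u^{(i)}(t)|\le\varepsilon e^{-|t|/\rho},\qquad t\in\R,\quad 0\le i\le m.
\]
\end{lemma}

\begin{proof}
Rescale so that \(\rho=1\), and put \(\|v\|=\max_{i\le m}\sup_t e^{|t|}|v^{(i)}(t)|\). The function \(u-a\sigma'\) and its derivatives are \(O(e^{-2|t|})\), so it is a norm limit of functions in \(C_c^\infty(\R)\). It suffices to approximate one such function \(v\).

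We have \(\|v(\cdot-c)-v\|\le C|c|e^{|c|}\). The kernel \(k_\lambda(t)=\lambda\sigma'(\lambda t)\) has integral one and satisfies \(0<k_\lambda(t)\le\lambda e^{-\lambda|t|}\). Hence, for \(\lambda\ge2\),
\[
\|v*k_\lambda-v\|\le\frac{2C\lambda}{(\lambda-1)^2},
\]
which tends to zero as \(\lambda\to\infty\). For fixed \(\lambda\ge2\), the map \(c\mapsto k_\lambda(\cdot-c)\) is norm continuous. The Riemann sums of \(v*k_\lambda=\int v(c)k_\lambda(\cdot-c)\,dc\) therefore converge in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for \(n=1\)]
After mollification, \(f\) is smooth. Extend \(f'|_\Omega\) to a smooth positive function \(u\) equal to \(e^{-|t|}\) for large \(|t|\). A sufficiently good approximant from Lemma~\ref{lem:profile} is positive everywhere, and a suitable primitive of it is the required network.
\end{proof}

\subsection{The case \texorpdfstring{\(n\ge2\)}{n >= 2}}

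\subsubsection{Algebraic step: guarded weights that cancel}

\begin{definition}[Slow system]
A \emph{slow system} consists of a matrix \(Q\in\R^{n\times n}\) and finite sets \(\mathcal S_0\subset\mathcal S\) of nonzero vectors of length at most one, such that:
\begin{enumerate}[label=(S\arabic*)]
\item \(\mathcal S_0\) spans \(\R^n\);
\item \(\mathcal S\) contains every nonzero vector \(\beta\pm\beta'\) with \(\beta,\beta'\in\mathcal S_0\);
\item \(\mathcal S\) contains \(2n-1\) vectors of which any \(n\) are independent.
\end{enumerate}
We write \(\mathcal K_i\) for the family of linearly independent \(i\)-element subsets of \(\mathcal S\).
\end{definition}

\begin{definition}[Guarded subspace]
A subspace \(V\) of dimension \(r\), \(1\le r\le n-1\), is \emph{guarded} if there is \(\beta_*\in\mathcal S_0\), called its guard, such that for every \(K\in\mathcal K_{n-r}\):
\begin{enumerate}[label=(G\arabic*)]
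\item if \(\beta_*\in\spn K\), then \(\det[QV,K]\det[V,K]>0\);
\item if \(\beta_*\notin\spn K\), then \(|\beta_*\cdot x|<\max_{\beta\in K}|\beta\cdot x|\) for all \(x\in V^\perp\setminus\{0\}\).
\end{enumerate}
\end{definition}

Both conditions are open in \(V\). A slow unit will have input and output direction \(\beta\in\mathcal S\). A fast unit will have input direction \(b\) and output direction close to \(Qb\).

\begin{proposition}[Balanced weights]\label{prop:weights}
There are a slow system, a compact family \(\mathcal G\) of guarded subspaces, and a constant \(C_0\ge1\) with the following property. For every \(M\ge1\) there are unit vectors \(b_1,\dots,b_{nM}\) and numbers
\[
0<d_j\le C_0/M,\qquad C_0^{-1}\le c_\beta\le C_0\quad(\beta\in\mathcal S),
\]
such that:
\begin{enumerate}[label=(\alph*)]
\item any \(n\) of the \(b_j\) are independent, and any \(r\) of them, \(1\le r\le n-1\), span a member of \(\mathcal G\);
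\item \(\sum_{\beta\in\mathcal S}c_\beta\beta\beta^T+\sum_jd_jQb_jb_j^T=0\);
\item if \(M\ge\binom{n+d-1}{d}\), every polynomial of degree at most \(d\) on \(\R^n\) has the form \(\sum_jp_j(b_j\cdot x)\) with univariate polynomials \(p_j\).
\end{enumerate}
\end{proposition}

The matrix \(Q\) will be close to \(-I\), so (G1) requires a compensating sign \((-1)^r\). This sign comes from two perturbations of the identity. Given \(w_1,\dots,w_n\in\R^n\) and a small \(\delta>0\), put
\[
g_\pm=I+\sum_{k=1}^n(\pm\delta)^kw_1e_k^T+\sum_{l=2}^n\sum_{k=1}^n\delta^{kl}w_le_k^T.
\]
The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate. The nonzero vectors of a \(j\)-dimensional subspace \(Y\) have exactly \(j\) leading indices \(k_1>\dots>k_j\). Set
\[
\mu(Y)=k_1+2k_2+\dots+jk_j,
\]
with \(k_1=\mu(Y)=0\) if \(Y=0\).

\begin{lemma}[Leading term of a perturbed determinant]\label{lem:det}
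Let \(E,L\) be subspaces with \(\dim E+\dim L=n\). Let \(Y=E\cap L\) have dimension \(j\) and leading indices \(k_1>\dots>k_j\). Suppose that
\begin{equation}\label{eq:generic}
E+L+\spn(w_1,\dots,w_j)=\R^n.
\end{equation}
Then there is \(c\ne0\) such that, as \(\delta\to0\),
\[
\det[g_\pm E,L]=(\pm1)^{k_1}c\,\delta^{\mu(Y)}\bigl(1+O(\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Consider \(g=I+\sum_{k,l}t_{kl}w_le_k^T\) with variable entries \(t_{kl}\). Let \(\omega_E,\omega_L\) be the exterior products of the chosen bases. Multilinear expansion gives
\[
\det[gE,L]=\sum_{|U|=|U'|}\pm\det(t_{kl})_{k\in U,\,l\in U'}\;w_{U'}\wedge\iota_U\omega_E\wedge\omega_L.
\]
Here \(w_{U'}=\bigwedge_{l\in U'}w_l\), the symbol \(\iota_U\) denotes contraction with the coordinate functionals indexed by \(U\), and \(\bigwedge^n\R^n\) is identified with \(\R\). The signs do not depend on the \(t_{kl}\).

The multivector \(\iota_U\omega_E\) is either zero or represents the subspace
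\[
E_U=\{x\in E:x_k=0\text{ for all }k\in U\}.
\]
A nonzero term therefore requires \(E_U\cap L=0\). In other words, the coordinates in \(U\) separate the points of \(Y\). The vectors of \(Y\) whose first \(k_l-1\) coordinates vanish form an \(l\)-dimensional space. Hence the \(l\)-th largest element of \(U\) is at least \(k_l\), for each \(l\le j\).

For \(g=g_\pm\), a bijection \(\pi:U\to U'\) contributes a monomial of degree \(\sum_{k\in U}k\pi(k)\) in \(\delta\). By the rearrangement inequality this degree is at least \(\mu(Y)\). Equality holds only when \(U=\{k_1,\dots,k_j\}\) and \(\pi(k_l)=l\) for all \(l\).

For this \(U\), the coordinates in \(U\) are independent on \(Y\). Thus \(\iota_U\omega_E\ne0\), \(E=E_U\oplus Y\), and \(E_U\oplus L=E+L\). The coefficient of the minimal monomial is then nonzero by \eqref{eq:generic}. If \(j\ge1\), its only factor that distinguishes \(g_-\) from \(g_+\) is \((\pm\delta)^{k_1}\). If \(j=0\), the monomial is the constant \(\det[E,L]\).
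\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
\emph{Step 1: a curve of directions.}
Choose real numbers \(\alpha_1,\dots,\alpha_n\) that are linearly independent over \(\mathbb Q\), and put \(\gamma(t)=(e^{\alpha_1t},\dots,e^{\alpha_nt})\). By Rolle's theorem, a nontrivial combination of \(r\) distinct real exponentials has at most \(r-1\) real zeros, counted with multiplicity.

For \(\mathbf t\in\R^r\), \(1\le r\le n\), let \(E(\mathbf t)\) be the span of the divided differences
\[
\gamma[t_1],\quad\gamma[t_1,t_2],\quad\dots,\quad\gamma[t_1,\dots,t_r].
\]
The bound on zeros shows that \(E(\mathbf t)\) has dimension \(r\) and projects isomorphically onto the first \(r\) coordinates. It depends continuously on \(\mathbf t\). For distinct \(t_i\) it is the span of the \(\gamma(t_i)\).

Let \(\mathcal E\) be the finite family of all \(E(\mathbf t)\) with \(\mathbf t\in\{1,\dots,n\}^r\) and \(1\le r\le n-1\). An \(r\)-dimensional \(E\in\mathcal E\) has leading indices \(1,\dots,r\). Choose \(\beta_E\in E\) of length \(1/2\) and leading index \(r\).

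\emph{Step 2: the slow vectors.}
Put \(\mathcal S_0=\{\beta_E:E\in\mathcal E\}\). It contains multiples of the basis \(\gamma(1),\dots,\gamma(n)\), so (S1) holds. The matrix
\[
\Sigma_0=\sum_{i=1}^n\gamma(i)\gamma(i)^T
\]
is positive definite. Enlarge \(\mathcal S_0\) to a finite set \(\mathcal S\) of nonzero vectors in the unit ball that satisfies (S2) and (S3). We also require that \(\Sigma_0\) be interior, among symmetric matrices, to the cone generated by the \(\beta\beta^T\), \(\beta\in\mathcal S\). For this, surround \(\Sigma_0\) by a simplex of positive definite matrices and add an orthonormal eigenbasis of each vertex.

Fix a compact neighborhood \(\mathcal P\) of \(\Sigma_0\) inside the interior of this cone. There is \(c>0\) such that \(P-c\sum_\beta\beta\beta^T\) lies in the cone for all \(P\in\mathcal P\). Thus every \(P\in\mathcal P\) equals \(\sum_\beta c_\beta\beta\beta^T\) with all \(c_\beta\ge c\). Taking traces bounds the \(c_\beta\) uniformly from above.

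\emph{Step 3: the guards.}
Put \(Q=-g_-g_+^{-1}\). We claim that, for \((w_1,\dots,w_n)\) in a dense open set and all sufficiently small \(\delta>0\), each \(g_+E\) with \(E\in\mathcal E\) is guarded by \(\beta_E\). Lemma~\ref{lem:det} will be applied to finitely many pairs \((E,L)\) that do not depend on the \(w_l\). The dense open set is given by \eqref{eq:generic} for these pairs.

Let \(r=\dim E\) and \(K\in\mathcal K_{n-r}\). If \(\beta_E\in\spn K\), the largest leading index of \(E\cap\spn K\) is \(r\). The lemma gives
\[
\det[Qg_+E,K]\det[g_+E,K]=(-1)^r\det[g_-E,K]\det[g_+E,K]>0
\]
for small \(\delta\). This is (G1).

Suppose that \(\beta_E\notin\spn K\). Put \(L'=\spn(K\cup\{\beta_E\})\) and \(Y'=E\cap L'\). Choose a basis \(y_0=\beta_E,y_1,\dots,y_j\) of \(Y'\) with distinct leading indices, and extend it to a basis \(y_0,\dots,y_{n-r}\) of \(L'\). Let \(L_i\) be the subspace whose basis is obtained by omitting \(y_i\). Cramer's rule gives
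\[
\sum_{i=0}^{n-r}(-1)^i\det[g_+E,L_i]\,y_i\in g_+E.
\]
For \(i>j\), we have \(E\cap L_i=Y'\). For \(i\le j\), the leading indices of \(E\cap L_i\) are those of \(Y'\) with that of \(y_i\) removed. Since \(y_0\) has the largest one,
\[
\mu(E\cap L_0)<\mu(E\cap L_i),\qquad i\ge1.
\]
Dividing by \(\det[g_+E,L_0]\), we obtain a vector of \(g_+E\cap L'\) that tends to \(\beta_E\). Expressing it in the basis \(K\cup\{\beta_E\}\) shows that
\[
\beta_E\equiv\sum_{\beta\in K}o(1)\,\beta\pmod{g_+E}.
\]
The lemma also gives \(\det[g_+E,K]\ne0\), so \(\max_{\beta\in K}|\beta\cdot x|>0\) for every nonzero \(x\perp g_+E\). This proves (G2) and the claim.

\emph{Step 4: cancellation.}
Let \(0<\rho<1/2\). For \(i=1,\dots,n\), choose \(M\) distinct nodes \(t\) in \([i-\rho,i+\rho]\), and let \(\Sigma_i\) be the average of \(\gamma(t)\gamma(t)^T\) over them. As \(\rho\to0\), we have \(\Sigma_i\to\gamma(i)\gamma(i)^T\), uniformly in \(M\). Note that
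\[
g_-=g_+-2\delta w_1q^T,\qquad q=\sum_{k\text{ odd}}\delta^{k-1}e_k.
\]
We seek \(\Sigma=\sum_{i=1}^n\lambda_i\Sigma_i\) with \(g_+\Sigma q=w_1\). For such a \(\Sigma\), the matrix
\[
P=g_-\Sigma g_+^T=g_+\Sigma g_+^T-2\delta w_1w_1^T
\]
is symmetric. In the limit \(\delta=\rho=0\), the linear system for the \(\lambda_i\) becomes
\[
\sum_i\lambda_ie^{\alpha_1i}\gamma(i)=w_1.
\]
It is nonsingular, and for \(w_1=\Sigma_0e_1\) it gives \(\lambda_i=1\) and \(P=\Sigma_0\).

Choose \((w_l)\) in the dense open set of Step 3 with \(w_1\) sufficiently close to \(\Sigma_0e_1\). Then choose \(\delta\) small, and finally \(\rho\) small. By continuity, \(1/2\le\lambda_i\le2\) and \(P\in\mathcal P\) for every \(M\). By openness of (G1) and (G2), we may also assume that the compact family
\[
\mathcal G=\bigl\{g_+E(\mathbf t):\mathbf t\in\R^r,\ 1\le r\le n-1,\ \dist(t_l,\{1,\dots,n\})\le\rho\text{ for all }l\bigr\}
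\]
consists of guarded subspaces.

To a node \(t\) in the \(i\)-th interval associate
\[
b=\frac{g_+\gamma(t)}{|g_+\gamma(t)|},\qquad d=\frac{\lambda_i|g_+\gamma(t)|^2}{M}.
\]
These are the \(b_j\) and \(d_j\). Property (a) follows from Step 1. Since \(\sum_jd_jQb_jb_j^T=-P\), property (b) follows from Step 2. All bounds are uniform in \(M\).

\emph{Step 5: ridge polynomials.}
Let \(p\) be a nonzero homogeneous polynomial of degree \(k\le d\). By the choice of the \(\alpha_i\), the function \(p(g_+\gamma(t))\) is a nontrivial combination of at most \(\binom{n+k-1}{k}\le M\) distinct exponentials. Hence \(p\) does not vanish at all the \(b_j\). A nonzero linear functional \(\ell\) on forms of degree \(k\) defines the nonzero form \(b\mapsto\ell((b\cdot x)^k)\). No such functional can therefore annihilate all \((b_j\cdot x)^k\), and these powers span the forms of degree \(k\). This proves (c).
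\end{proof}

From now on the slow system, \(\mathcal G\) and \(C_0\) are fixed.

\subsubsection{Analytic step: positivity outside a ball}

For a guarded \(V\) of dimension \(r\) and \(K\in\mathcal K_{n-r}\), let
\[
p_K(V)=\det[QV,K]\det[V,K],
\]
computed with an orthonormal basis of \(V\). This is a continuous function of \(V\). Using another basis multiplies it by the positive Gram determinant.

\begin{lemma}[Dominant terms are positive]\label{lem:tail}
For every \(C\ge1\) there is \(\eta\in(0,1)\) with the following property. Let \(V\in\mathcal G\) have dimension \(r\), and suppose that
\[
|x|\ge1/\eta,\qquad|\pr_Vx|\le\eta|x|,\qquad C^{-1}\le s_\beta e^{|\beta\cdot x|}\le C\quad(\beta\in\mathcal S).
\]
Then, with \(s_K=\prod_{\beta\in K}s_\beta\),
\[
\sum_{K\in\mathcal K_{n-r}}p_K(V)s_K\ge\eta\sum_{K\in\mathcal K_{n-r}}s_K.
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with \(\eta\to0\). Along a subsequence, \(r\) is constant, the subspaces converge to some \(V\in\mathcal G\), the directions \(x/|x|\) converge to a unit vector \(\theta\in V^\perp\), and \(s_K/\sum_{K'}s_{K'}\to\pi_K\). The probability vector \(\pi\) satisfies \(\sum_Kp_K(V)\pi_K\le0\). Since
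\[
\log s_K=-|x|\Bigl(\sum_{\beta\in K}|\beta\cdot\theta|+o(1)\Bigr),
\]
it is supported on the sets \(K\) that minimize \(\sum_{\beta\in K}|\beta\cdot\theta|\).

The span of every minimizer contains the guard of \(V\). Otherwise we could replace a member with largest \(|\beta\cdot\theta|\) by the guard, which preserves independence and lowers the sum by (G2). Thus \(p_K(V)>0\) on the support of \(\pi\) by (G1), a contradiction.
\end{proof}

Fix smooth even functions \(\chi,\phi:\R\to[0,1]\) with
\[
\chi=0,\ \phi=1\quad\text{on }[-1,1],\qquad\chi(t)=1,\ \phi(t)=e^{-|t|}\quad\text{for }|t|\ge2,
\]
and \(\phi(t)\ge e^{-|t|}\) everywhere. Then \(\phi(t)\le e^{2-|t|}\). For large \(|x|\), at most \(n-1\) of the vectors in (S3) satisfy \(|\beta\cdot x|\le2\). Hence there are \(R_0\ge2\) and \(c_1>0\) such that
\begin{equation}\label{eq:frame}
\sum_{\beta\in\mathcal S}\chi(\beta\cdot x)\beta\beta^T\ge c_1I,\qquad|x|\ge R_0.
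\end{equation}

\begin{definition}[Admissible map]
Let \(\Lambda>0\), \(M\ge1\), \(0<\kappa\le1\) and \(R\ge R_0\). Take \(b_j,d_j,c_\beta\) from Proposition~\ref{prop:weights}, and put
\[
s^0_\beta(t)=\bigl(c_\beta+\Lambda\chi(t)\bigr)\phi(t/R).
\]
A \(C^1\) map \(F:\R^n\to\R^n\) is \emph{admissible} if
\begin{equation}\label{eq:adm}
DF(x)=\sum_{\beta\in\mathcal S}s_\beta(\beta\cdot x)\,\beta\beta^T+\sum_{j=1}^{nM}d_j\,\phi(b_j\cdot x/R_0)\,a_j(b_j\cdot x)\,b_j^T,
\end{equation}
where \(s_\beta:\R\to\R\) and \(a_j:\R\to\R^n\) are continuous and satisfy
\[
|s_\beta-s_\beta^0|\le s^0_\beta/R,\qquad|a_j-Qb_j|\le\kappa.
\]
The two sums in \eqref{eq:adm} are denoted by \(D_{\rm slow}(x)\) and \(D_{\rm fast}(x)\).
\end{definition}

\begin{proposition}\label{prop:positive}
There are \(\Lambda>0\) and \(M_0\) with the following property. For each \(M\ge M_0\), all sufficiently small \(\kappa\) and all sufficiently large \(R\), every admissible map satisfies \(\det DF(x)>0\) for \(|x|\ge R_0\).
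\end{proposition}

\begin{proof}
Put \(C_1=nC_0(\|Q\|+1)\) and \(c_2=c_1/(2C_0)\). Since \(s_\beta\ge s_\beta^0/2\), every admissible map satisfies
\begin{equation}\label{eq:bounds}
D_{\rm slow}(x)\ge c_2e^{-|x|/R}I,\qquad\|D_{\rm fast}(x)\|\le C_1.
\end{equation}
Fix \(\Lambda>2C_1/c_1\). We have
\[
\frac1{2C_0}\le s_\beta(t)e^{|t|/R}\le2e^2(C_0+\Lambda).
\]
Let \(\eta\) be given by Lemma~\ref{lem:tail} for \(C=2e^2(C_0+\Lambda)\). It does not depend on \(M\), \(\kappa\) or \(R\). Choose \(M_0\) with
\[
C_1/M_0<\tfrac12c_2e^{-1/\eta},
\]
and fix \(M\ge M_0\).

Call an index \(j\) \emph{active} at \(x\ne0\) if \(|b_j\cdot x|\le\zeta|x|\). By Proposition~\ref{prop:weights}(a), we can choose \(\zeta=\zeta(M)>0\) so small that at most \(n-1\) indices are active at any point. We also require that \(|\pr_Vx|\le\eta|x|\) whenever \(V\) is spanned by active vectors \(b_j\). For an inactive index,
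\begin{equation}\label{eq:inactive}
\phi(b_j\cdot x/R_0)\le e^{2-\zeta|x|/R_0}.
\end{equation}
In the first two cases we use that a matrix with positive definite symmetric part has positive determinant.

\emph{Case 1: \(R_0\le|x|\le R\).}
Here \(\phi(\beta\cdot x/R)=1\). By \eqref{eq:frame}, \(D_{\rm slow}\ge\frac12\Lambda c_1I\), and \(\frac12\Lambda c_1>C_1\ge\|D_{\rm fast}\|\).

\emph{Case 2: \(R\le|x|\le R/\eta\).}
Here \(D_{\rm slow}\ge c_2e^{-1/\eta}I\). Separating active and inactive indices gives, for large \(R\),
\[
\|D_{\rm fast}\|\le C_1/M+C_1e^{2-\zeta R/R_0}<c_2e^{-1/\eta}.
\]

\emph{Case 3: \(|x|\ge R/\eta\).}
Omitting the arguments of \(a_j\) and \(s_\beta\), the Cauchy--Binet formula reads
\[
\det DF(x)=\sum_{|J|\le n}\Bigl(\prod_{j\in J}d_j\phi(b_j\cdot x/R_0)\Bigr)\sum_{K\in\mathcal K_{n-|J|}}\det[a_J,K]\det[b_J,K]\,s_K,
\]
where \(a_J\) and \(b_J\) have columns \(a_j\) and \(b_j\), \(j\in J\).

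Suppose that \(J\ne\emptyset\) and that all its indices are active. Lemma~\ref{lem:tail}, applied at \(x/R\), bounds the inner sum from below by
\[
\bigl(\eta\det(b_J^Tb_J)-O(\kappa)\bigr)\sum_Ks_K.
\]
This is positive for small \(\kappa\), independently of \(R\).

The term \(J=\emptyset\) is \(\det D_{\rm slow}\ge c_2^ne^{-n|x|/R}\), by \eqref{eq:bounds}. By \eqref{eq:inactive}, the terms containing an inactive index have total absolute value at most \(C_2e^{-\zeta|x|/R_0}\), where \(C_2\) is independent of \(R\) and \(\kappa\). If \(n/R\le\zeta/(2R_0)\), their ratio to the term \(J=\emptyset\) is at most \(C_2c_2^{-n}e^{-\zeta R/(2R_0)}\). This is less than one for large \(R\).
\end{proof}

\subsubsection{Geometric-topological step: counting preimages near a zonotope}

A \emph{chamber} is the closure of a component of \(\R^n\setminus\bigcup_{\beta\in\mathcal S}\beta^\perp\). Condition (S2) is used only in the next lemma.

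\begin{lemma}[A common outward direction]\label{lem:outward}
Let \(\mathcal C\) be a chamber, and let \(\mathcal V\) consist of the zero subspace and finitely many guarded subspaces. There is \(z\in\R^n\) such that \(z\cdot\theta>0\) for all \(\theta\in\mathcal C\setminus\{0\}\), and
\[
\det[QV,K,z]\det[V,K,z]>0
\]
whenever \(V\in\mathcal V\), \(K\in\mathcal K_{n-1-\dim V}\), and some \(\theta\in\mathcal C\setminus\{0\}\) is orthogonal to \(V\) and \(K\).
\end{lemma}

\begin{proof}
Change the signs of the vectors in \(\mathcal S_0\) so that they are nonnegative on \(\mathcal C\). This does not affect (G1) or (G2). By (S2), the difference of any two of them does not change sign on \(\mathcal C\). They can therefore be numbered so that
\[
0\le\beta_1\cdot\theta\le\beta_2\cdot\theta\le\cdots\qquad\text{for all }\theta\in\mathcal C.
\]
Put \(z=\sum_i\tau^i\beta_i\) with \(\tau>0\). The first assertion follows from (S1).

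Given \(V,K,\theta\), let \(\beta_i\) be the first of these vectors outside \(\spn K\). The product in question equals
\[
\tau^{2i}\bigl(\det[QV,K,\beta_i]\det[V,K,\beta_i]+O(\tau)\bigr).
\]
If \(V=0\), the leading coefficient is a nonzero square. Otherwise let \(\beta_{i'}\) be the guard of \(V\), and suppose that it lies outside \(\spn(K\cup\{\beta_i\})\). Then \(i'>i\), whereas (G2) gives \(\beta_{i'}\cdot\theta<\beta_i\cdot\theta\). This contradicts the numbering. Hence the leading coefficient is positive by (G1). There are finitely many pairs \((V,K)\), so one small \(\tau\) works for all.
\end{proof}

\begin{proposition}\label{prop:injective}
Fix \(\Lambda\) and \(M\). For all sufficiently small \(\kappa\) and all sufficiently large \(R\), every admissible map with \(\det DF>0\) on \(\R^n\) is injective.
\end{proposition}

\begin{proof}
Put \(H(x)=(F(Rx)-F(0))/R\), and let \(\nu(y)\) be the number of points in \(H^{-1}(y)\). Since \(H\) is a local diffeomorphism, the set \(\{\nu\ge2\}\) is open. It suffices to prove that \(\nu\le1\) almost everywhere.

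\emph{Step 1: away from the boundary.}
Define
\[
\Phi(x)=\sum_{\beta\in\mathcal S}(c_\beta+\Lambda)\,\beta\int_0^{\beta\cdot x}\phi,\qquad
\mathcal Z=\sum_{\beta\in\mathcal S}\ell_\beta[-\beta,\beta],\qquad
\ell_\beta=(c_\beta+\Lambda)\int_0^\infty\phi.
\]
These do not depend on \(R\), and \(\Phi\) takes values in the zonotope \(\mathcal Z\). The functions \(s_\beta(t)-(c_\beta+\Lambda)\phi(t/R)\) and \(d_j\phi(t/R_0)a_j(t)\) are bounded in \(L^1(\R)\), uniformly in \(R\) and \(F\). Hence
\[
\sup_x|H(x)-\Phi(x)|\le\omega:=C_3/R,
\]
with \(C_3\) independent of \(R\), \(\kappa\) and \(F\). In particular, \(\nu(y)=0\) if \(\dist(y,\mathcal Z)>\omega\).

The support function of \(\mathcal Z\) is \(h(x)=\sum_\beta\ell_\beta|\beta\cdot x|\), and \(\Phi(x)\cdot x\ge h(x)-O(1)\). If \(y\in\mathcal Z\) and \(\rho=\dist(y,\partial\mathcal Z)>\omega\), then
\[
(H(x)-y)\cdot x\ge(\rho-\omega)|x|-O(1)>0
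\]
for large \(|x|\). Thus \(H\) has degree one over \(y\) on all large balls. Every preimage has positive index, so \(\nu(y)=1\).

\emph{Step 2: the derivative of \(\nu\).}
List the vectors \(\beta\) and \(b_j\) together as \(v_i\), and write \(DH(x)=\sum_iu_i(v_i\cdot x)v_i^T\). Each \(u_i:\R\to\R^n\) is continuous and integrable. Its values are positive multiples of \(\beta\) or of values of \(a_j\), respectively.

For a set \(I\) of \(n-1\) indices, define \(\theta_I\) by \(\theta_I\cdot\xi=\det[v_I,\xi]\), and let \(u_I(x)\) have columns \(u_i(v_i\cdot x)\), \(i\in I\). Apply the Cauchy--Binet formula to \(\det(DH+tz\xi^T)\) and compare coefficients of \(t\). This gives
\[
\adj(DH)\,z=\sum_I\det[u_I,z]\,\theta_I.
\]
For \(\psi\in C_c^\infty(\R^n)\), it follows that
\[
(\partial_z\psi)(H)\det DH=\sum_I\det[u_I,z]\;\partial_{\theta_I}(\psi\circ H).
\]
Both \(\det DH\) and each term on the right are integrable. Indeed, they are bounded by finite sums of constant multiples of products of \(n\) functions \(|u_i(v_i\cdot x)|\) with independent \(v_i\).

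By the area formula, \(\nu\in L^1\) and the integral of the left side is \(\int\nu\,\partial_z\psi\). On the right, \(\det[u_I,z]\) is constant on lines parallel to \(\theta_I\). Integrating along these lines yields
\begin{equation}\label{eq:flux}
\int\nu\,\partial_z\psi=\sum_{I:\,\theta_I\ne0}|\theta_I|\int_{\theta_I^\perp}\det[u_I(x),z]\,\bigl(\psi(H_I^+(x))-\psi(H_I^-(x))\bigr)\,dx,
\end{equation}
where \(H_I^\pm(x)=\lim_{t\to\pm\infty}H(x+t\theta_I)\). The corresponding limit of \(\Phi\) lies in the face of \(\mathcal Z\) on which \(\pm\theta_I\) is maximal. Hence \(H_I^\pm(x)\) lies within distance \(\omega\) of that face.

\emph{Step 3: signs.}
For each chamber \(\mathcal C\), take \(z_{\mathcal C}\) from Lemma~\ref{lem:outward}, with \(\mathcal V\) the family of spans of at most \(n-1\) of the \(b_j\). If \(\pm\theta_I\in\mathcal C\setminus\{0\}\), then \(\pm\det[v_I,z_{\mathcal C}]>0\). By the lemma, this sign is unchanged when each \(b_j\) in \(v_I\) is replaced by \(Qb_j\). These are finitely many strict inequalities, so for small \(\kappa\) they persist with \(a_j\) in place of \(Qb_j\). Thus
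\begin{equation}\label{eq:sign}
\pm\theta_I\in\mathcal C\setminus\{0\}\quad\Longrightarrow\quad\pm\det[u_I(x),z_{\mathcal C}]>0\quad\text{for all }x.
\end{equation}

\emph{Step 4: near the boundary.}
Let \(y_0\in\partial\mathcal Z\). The outer normal cones at the vertices of \(\mathcal Z\) are the chambers, so the outer normal cone at \(y_0\) lies in some chamber \(\mathcal C\). Put \(z=z_{\mathcal C}\). Choose an open ball \(O\) about \(y_0\) whose closure misses every face not containing \(y_0\).

Since \(z\) is positive on all nonzero outer normals at \(y_0\), the point \(y_0-tz\) is interior to \(\mathcal Z\) for small \(t>0\). Fix \(t>0\) and an open ball \(O'\subset O\) about \(y_0\) such that
\[
\overline{O'}-tz\subset O\cap\operatorname{int}\mathcal Z.
\]
Finitely many of the balls \(O'\) cover \(\partial\mathcal Z\), and none of these choices depends on \(R\). Take \(R\) so large that these balls cover the closed \(\omega\)-neighborhood of \(\partial\mathcal Z\). For each of them, require also that \(O\) has distance greater than \(\omega\) from the faces not containing \(y_0\), and that \(O'-tz\) has distance greater than \(\omega\) from \(\partial\mathcal Z\).

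Let \(0\le\psi\in C_c^\infty(O)\). If \(\psi(H_I^\pm(x))\ne0\), then the face on which \(\pm\theta_I\) is maximal contains \(y_0\), so \(\pm\theta_I\in\mathcal C\). By \eqref{eq:flux} and \eqref{eq:sign},
\[
\int\nu\,\partial_z\psi\ge0.
\]
Now let \(0\le\psi\in C_c^\infty(O')\). For \(0\le s\le t\), the function \(\psi(\cdot+sz)\) is supported in the convex set \(O\). Hence \(s\mapsto\int\nu\,\psi(\cdot+sz)\) is nondecreasing, and
\[
\int\nu\psi\le\int\nu\,\psi(\cdot+tz)=\int\psi,
\]
because \(\nu=1\) on \(O'-tz\). Thus \(\nu\le1\) almost everywhere on \(O'\). Together with Step 1, this completes the proof.
\end{proof}

\subsubsection{Final step: inserting the target}

We use the disc theorem in the following form \cite[Chapter 8, Theorem 3.1]{Hir}: a smooth orientation-preserving embedding of a closed \(n\)-ball in \(\R^n\) extends to a smooth diffeomorphism of \(\R^n\) equal to the identity outside a compact set.

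\begin{proof}[Proof of Theorem~\ref{thm:main} for \(n\ge2\)]
Embeddings of \(\Omega\) form a \(C^1\)-open set. After mollification and the disc theorem, we may therefore assume that \(f\) is a smooth diffeomorphism of \(\R^n\) equal to the identity outside a compact set. The class \(\mathcal I_n\) is invariant under positive dilations of the source and target. Conjugating by a dilation and adjusting \(\varepsilon\), we may assume that \(\Omega\) lies in the unit ball and that \(f(x)=x\) for \(|x|\ge1\).

Choose a polynomial map \(p\) so close to \(f\) in \(C^m\) on \(\{|x|\le R_0\}\) that
\[
\|p-f\|_{C^m(\Omega)}<\varepsilon/2,\qquad\det Dp>0\ \text{ for }|x|\le1,\qquad\|Dp-I\|<1\ \text{ for }1\le|x|\le R_0.
\]
Take \(\Lambda\) and \(M_0\) from Proposition~\ref{prop:positive}. By Proposition~\ref{prop:weights}(c), for some \(M\ge M_0\) we can write
\[
p(x)=\sum_jp_j(b_j\cdot x)
\]
with polynomial maps \(p_j:\R\to\R^n\). Fix \(\kappa\) and \(R\) for which Propositions~\ref{prop:positive} and~\ref{prop:injective} both hold.

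Choose \(h_j\in C_c^\infty(\R,\R^n)\) equal to \(p_j'/d_j\) on \([-R_0,R_0]\), and choose \(\lambda>0\) with \(\lambda|h_j|\le\kappa/2\) for all \(j\). Let \(G\) be the admissible map with
\[
s_\beta=s_\beta^0,\qquad a_j=Qb_j+\lambda h_j,\qquad G(0)=\lambda p(0).
\]
It exists because every term of \eqref{eq:adm} is the derivative of a ridge map. For \(|x|\le R_0\), all factors \(\phi\) equal one, and the cancellation in Proposition~\ref{prop:weights}(b) gives
\[
DG(x)=\lambda Dp(x)+\Lambda\sum_{\beta\in\mathcal S}\chi(\beta\cdot x)\beta\beta^T.
\]
On the unit ball the last sum vanishes, so \(G=\lambda p\) there. For \(1\le|x|\le R_0\), the symmetric part of \(DG(x)\) is positive definite. Hence \(\det DG>0\) on the compact ball \(\{|x|\le R_0\}\).

Apply Lemma~\ref{lem:profile} to each \(s_\beta^0\) with \(\rho=R\), and to each coordinate of \(d_j\phi(t/R_0)a_j(t)\) with \(\rho=R_0\). Substitute the approximants into \eqref{eq:adm} and integrate, keeping the value at the origin. The result is a network \(\widetilde G\in\mathcal N_{n,N}\) for some \(N\). Since
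\[
s_\beta^0(t)\ge c_\beta e^{-|t|/R},\qquad\phi(t/R_0)\ge e^{-|t|/R_0},
\]
this network is admissible when the error in the lemma is small enough. As that error tends to zero, \(\widetilde G\to G\) in \(C^m\) on \(\{|x|\le R_0\}\). We may thus arrange that \(\det D\widetilde G>0\) on this ball and that
\[
\|\widetilde G-G\|_{C^m(\Omega)}<\lambda\varepsilon/2.
\]
Proposition~\ref{prop:positive} now gives \(\det D\widetilde G>0\) on \(\R^n\), and Proposition~\ref{prop:injective} shows that \(\widetilde G\) is injective. Therefore \(F=\widetilde G/\lambda\) belongs to \(\mathcal I_n\) and satisfies \(\|F-f\|_{C^m(\Omega)}<\varepsilon\).
\end{proof}

\subsection{Non-injective targets remain open}

Corollary~\ref{cor:closure} determines which orientation-preserving local diffeomorphisms are limits of \(\mathcal I_n\). For \(n\ge2\), it does not determine the closure of \(\bigcup_N\mathcal N^+_{n,N}\). In particular, we do not know whether every orientation-preserving immersion of a closed \(n\)-ball in \(\R^n\) can be approximated by networks with everywhere positive Jacobian determinant. The construction above cannot do this, because it surrounds the target with a region that is mapped injectively.

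\section{Conclusion and Outlook}

One-hidden-layer sigmoid networks of unrestricted width can satisfy both the hypothesis and the conclusion of the NJC while approximating any orientation-preserving diffeomorphism on a given compact set. The ridge structure therefore imposes no further restriction on their limits among injective maps with positive Jacobian determinant. For \(n\ge2\), this requires Cauchy--Binet expansions with terms of both signs.

The construction uses very unequal scales and an exact cancellation, and we have not estimated the width or the size of the weights. A natural next problem is to determine how much larger these must be than for unconstrained approximation on the same ball.

\appendix
\section{Supplementary Remarks}

\begin{remark}[The mechanism in the plane]
For \(n=2\), the subspaces in Lemma~\ref{lem:det} are lines. Scale a guard \(\beta\) to have first coordinate one. The corresponding fast unit has directions
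\[
b=\beta+\delta w_1+O(\delta^2),\qquad Qb=-\beta+\delta w_1+O(\delta^2).
\]
Near the origin it cancels the effect of \(\beta\beta^T\) to leading order. Far along the line \(b^\perp\), the guard is the last slow unit to saturate. The dominant coefficient there is
\[
\det[Qb,\beta]\det[b,\beta]=\delta^2\det[w_1,\beta]^2+O(\delta^3)>0.
\]
In higher dimensions, the exponents \(kl\) in \(g_\pm\) produce this effect on all intersections of fast hyperplanes at once.
\end{remark}

\begin{remark}[Probability distributions]
Every Borel probability measure on \(\R^n\) is a weak limit of images of the standard Gaussian measure under members of \(\mathcal I_n\). Indeed, finite Gaussian mixtures are weakly dense. Each is the image of the standard Gaussian under its Knothe--Rosenblatt map, which is a smooth orientation-preserving diffeomorphism. Corollary~\ref{cor:closure} applies to this map, and pointwise convergence of maps gives weak convergence of image measures. The passage from approximation of maps to approximation of distributions is as in \cite{Tes}.
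\end{remark}

\begin{remark}[Other activation functions]
Since \(\tanh t=2\sigma(2t)-1\), all results hold for \(\tanh\) networks. Lemmas~\ref{lem:profile} and~\ref{lem:tail} use exponential decay of the derivative, and we make no claim for arbitrary increasing activations.
\end{remark}

\end{document}
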